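\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\kl}{\operatorname{kl}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Regret for Function Placement in Serverless Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal regret for learning to place $M$ classes of functions on $N$ nodes with $K$ resources of capacity at least $\beta$, when the policies used in all $T$ time slots must be feasible with probability $1-\delta$. For $\beta\le 1/4$ and $\delta\le\min(1/8,1/N)$, the minimax regret is
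$\min\{T,\sqrt{NMT}+\sqrt{T(M+\ln(K/\delta))/\beta}\}$
up to a universal constant. On each fixed instance we also find the leading constant: when $\delta\to0$ subexponentially in $T$, the optimal regret is $(\Gamma+o(1))\sqrt{8T\ln(1/\delta)}$. Here $\Gamma$ is a sum of standard deviations of loads weighted by their shadow prices, and it is at most $\sqrt{1/\beta-1}$ whatever the size of the network. One polynomial-time algorithm attains both limits. The bound previously stated for this problem was $O(NM\sqrt{T\ln T})$.
\end{abstract}

\section{Introduction}
A serverless platform receives a stream of functions and sends each of them to a computation node. Its controller wants a low operating cost and must not overload any node. At first it knows neither the arrival rates, nor the costs, nor the resource requirements. Huang, Combes, Araldo, Castel-Taleb and Jouaber~\cite{huang} model this Virtual Function Placement (VFP) problem as a bandit problem whose policies must be feasible with high probability. Their main theorem states a regret of at most
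\begin{equation}\label{eq:old}
NM\big[2(\sqrt2+1)\sqrt{T\ln T}+6K(1+\ln T)\big],
\end{equation}
with a probability of infeasibility of at most $6NMK(\ln T)/T$. They give no lower bound.

The controller pays for two things: it explores in order to find cheap nodes, and it leaves capacity unused because it is unsure of the loads. We separate these two prices and compute both.

\paragraph*{Our Contribution}
We give an algorithm which is optimal in two senses. First, its worst-case regret matches a new lower bound jointly in $N,M,K,\beta,\delta$ and $T$, with no logarithmic gap when $\delta\le1/N$ or $\delta\le 1/T$ (Theorem~\ref{th:minimax}). For fixed capacities and $\delta=1/T$, this replaces~\eqref{eq:old} by $O(\sqrt{NMT}+\sqrt{T\ln(KT)})$, with feasibility in all slots simultaneously. Second, it attains the best possible leading constant on every instance, with no uniqueness or non-degeneracy assumption (Theorem~\ref{th:exact}). In the setting of~\cite{huang}, where the horizon is unknown, the optimal coefficient of $\sqrt{T\ln T}$ is exactly $\sqrt8\,\Gamma$ (Theorem~\ref{th:anytime}). Its worst-case value does not depend on $N$, $M$ or $K$. It does depend on $\beta$, which shows that~\eqref{eq:old} needs a correction for small capacities.

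Section~\ref{sec:related} discusses earlier results and Section~\ref{sec:model} sets out the model. Section~\ref{sec:algo} describes the algorithms, Section~\ref{sec:analysis} states and proves the theorems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}
The closest work is~\cite{huang}, from which we take the model and the principle of minimizing optimistic costs under pessimistic constraints. For $N$-armed bandits with a constraint in every round, \cite{pacchiano} obtains regret $\tilde O(\sqrt{NT}/\rho)$, where $\rho$ is the margin of a known safe action; in our model $\rho=\beta$. \cite{genalti} and~\cite{zuo} treat adversarial losses, in bandits and in Markov decision processes respectively, and show that the order $\sqrt T/\rho$ is optimal up to logarithms in terms of the Slater margin $\rho$. These three works observe consumption only for the chosen action and allow a general safe policy. In VFP, requirements are observed for all nodes and rejection consumes nothing, and the rate is different: the margin enters through its square root and does not multiply the exploration term. These works do not identify leading constants.

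Other papers ask only for cumulative feasibility. \cite{pond} dispatches jobs to servers with $O(\sqrt T)$ regret and bounded expected cumulative violation. \cite{benyahmed} obtains logarithmic regret on non-degenerate instances with $\tilde O(\sqrt T)$ violation. Theorem~\ref{th:anytime} rules out both regret rates under the requirement of~\cite{huang} whenever $\Gamma>0$. Square-root dependence on a cumulative budget, and comparison with a scaled-down optimal policy, are familiar from bandits with knapsacks~\cite{bwk,agrawal}.

Our tools have known origins. Penalizing by the empirical standard deviation comes from~\cite{maurer}, and~\cite{lam} studies statistically tight reformulations of expectation constraints. The closest precedent for Theorem~\ref{th:exact} is~\cite{bennouna}, which proves that this penalty is the optimal way to bound an unknown objective from offline data at subexponential confidence levels. Our cost index is a variant of MOSS~\cite{moss,degenne}, which~\cite{pond} also uses, and we refresh it when a count doubles, as in~\cite{jaksch}. The lower bounds use the change of measure of~\cite{lai}, the construction of~\cite{auer}, and standard testing arguments~\cite{tsybakov}.

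\section{Model and objectives}\label{sec:model}
We write $a\lesssim b$ when $a$ is at most a universal constant times $b$. We also write $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$.

\subsection{Model}
Node $i\in[N]$ has a known capacity $\beta_{i,k}>0$ for resource $k\in[K]$, and $\beta=\min(1,\min_{i,k}\beta_{i,k})$. In slot $t$ a function of class $J(t)\in[M]$ arrives. At node $i$ it would require $A_{i,k}(t)\in[0,1]$ units of resource $k$ and cost $C_i(t)\in[0,1]$. The vectors $(J(t),A(t),C(t))$ are i.i.d.\ with an unknown law $\nu$, called the \emph{instance}. Let $\lambda_j=\Pp(J=j)$ and $c_{i,j}=\E(C_i\mid J=j)$, with $c_{i,j}=0$ if $\lambda_j=0$. A function may also be rejected, which costs $1$ and uses no resource.

A policy is an element of
\[
\cP=\Big\{p\in[0,1]^{N\times M}:\ \textstyle\sum_i p_{i,j}\le1\ \ \forall j\Big\}.
\]
It sends class $j$ to node $i$ with probability $p_{i,j}$ and rejects it with the remaining probability.

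\subsection{Assumptions}
The feedback is that of~\cite{huang}. The controller chooses a policy $\hat p(t)$ from its observations before slot $t$, possibly at random. It then observes $J(t)$, all of $A(t)$, and the cost at the selected node only. In~\cite{huang}, rejection is counted among the $N$ nodes; we keep it separate. An empty slot is a class with zero cost and zero requirement at every node.

The coordinates of $(A,C)$ may be correlated. All our lower bounds remain valid if they are required to be independent given $J$, because the instances and perturbations we use respect this property.

\subsection{Optimal static policy}
The mean cost of $p$ is
\[
f(p)=f(p,c,\lambda)=1-\sum_{i,j}\lambda_jp_{i,j}(1-c_{i,j})\in[0,1].
\]
Define the normalized load of resource $(i,k)$, its mean, its standard deviation and its range by
\[
Y_{i,k}(p)=\frac{p_{i,J}A_{i,k}}{\beta_{i,k}},\quad
g_{i,k}(p)=\E Y_{i,k}(p),\quad
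\sigma_{i,k}(p)=\sd Y_{i,k}(p),\quad
b_{i,k}(p)=\frac{\max_jp_{i,j}}{\beta_{i,k}}.
\]
A policy is \emph{feasible} if $g_{i,k}(p)\le1$ for all $i,k$. Since $0\le Y_{i,k}(p)\le b_{i,k}(p)\le1/\beta$, and since $f$ is affine with $f(0)=1$,
\begin{equation}\label{eq:basic}
\sigma_{i,k}(p)^2\le g_{i,k}(p)/\beta-g_{i,k}(p)^2,\qquad
f(p/G)-f(p)\le1-1/G\le\min(1,G-1)\quad(G\ge1).
\end{equation}

Let $f^\star$ be the least cost of a feasible policy and $\cP^\star$ the set of feasible policies that attain it. By linear programming duality, the set of shadow prices
\[
\cD^\star=\big\{\mu\in\mathbb R_+^{N\times K}:\ f(p)-f^\star\ge\langle\mu,\mathbf 1-g(p)\rangle\ \ \forall p\in\cP\big\}
\]
is nonempty. Taking $p=0$ shows that $\sum_{i,k}\mu_{i,k}\le1$ on $\cD^\star$, so this set is compact. The constant that governs the regret is
\begin{equation}\label{eq:gamma}
\Gamma=\min_{p\in\cP^\star}\ \max_{\mu\in\cD^\star}\ \sum_{i,k}\mu_{i,k}\,\sigma_{i,k}(p).
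\end{equation}
If $p\in\cP^\star$ and $\mu_{i,k}>0$, then $g_{i,k}(p)=1$. Hence~\eqref{eq:basic} gives $\Gamma\le\sqrt{1/\beta-1}$. Also, $\Gamma>0$ as soon as one resource has a positive shadow price and a non-deterministic requirement in each class that uses it.

\subsection{Regret minimization}
An algorithm is \emph{$\delta$-safe} if, on every instance, $\hat p(1),\dots,\hat p(T)$ are all feasible with probability at least $1-\delta$. We consider
\[
R(T)=\sum_{t=1}^T\E\big(f(\hat p(t))-f^\star\big),\qquad
R^+(T)=\sum_{t=1}^T\E\big[(f(\hat p(t))-f^\star)_+\big].
\]
The first is the regret of~\cite{huang}. The second gives no credit for beating $f^\star$ by overloading a node, and it is the one meant in the abstract. They satisfy
\begin{equation}\label{eq:RR}
R^+(T)-\sum_{t\le T}\Pp(\hat p(t)\text{ is infeasible})\le R(T)\le R^+(T)\le T.
\end{equation}
Thus our upper bounds always apply to $R$. For a $\delta$-safe algorithm with $\delta\le1/T$, the two regrets differ by at most $1$.

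\section{Proposed algorithms}\label{sec:algo}
\subsection{Base algorithm}
Time is divided into blocks, and block $\ell$ has an accuracy $\epsilon_\ell\in(0,1]$ and a risk $\delta_\ell\in(0,1]$. Figure~\ref{fig:algo} gives the procedure. The base algorithm knows $T$ and $\delta$ and uses
\begin{equation}\label{eq:base}
\epsilon_\ell=\epsilon=\frac{M}{M+\ln(1/\delta)},\qquad \delta_\ell=\frac{\delta\epsilon\tau_\ell}{2T}.
\end{equation}

\begin{figure}[ht]
\begin{mdframed}
Use $\hat p(1)=0$. Set $\tau_1=1$ and $\tau_{\ell+1}=\lceil(1+\epsilon_\ell)\tau_\ell\rceil$. In each slot $t$ of block $\ell$, that is $\tau_\ell<t\le\tau_{\ell+1}$:
\begin{enumerate}
\item From the first $\tau_\ell$ slots, form the class frequencies $\hat\lambda$ and the empirical mean $\hat g_{i,k}(p)$ and variance $\hat\sigma_{i,k}(p)^2$ of $Y_{i,k}(p)$, both with divisor $\tau_\ell$.
\item Set $L_\ell=2M\ln(5/\epsilon_\ell)+\ln(NK/\delta_\ell)$, $\ \omega_\ell=(1+\epsilon_\ell)\sqrt{2L_\ell/\tau_\ell}$, and
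\[
g^+_{i,k}(p)=\hat g_{i,k}(p)+\omega_\ell\,\hat\sigma_{i,k}(p)+\tfrac43\,\omega_\ell^2\,b_{i,k}(p).
\]
\item Let $n_{i,j}(t)$ count the placements of class $j$ at node $i$ before $t$. If it is zero, set $c^-_{i,j}(t)=0$. Otherwise let $m$ be the largest power of two with $m\le n_{i,j}(t)$, let $\hat c_{i,j,m}$ be the mean of the first $m$ costs observed for this pair, and set
\[
c^-_{i,j}(t)=\Big(\hat c_{i,j,m}-\sqrt{\tfrac1{2m}\ln_+\tfrac{\tau_\ell}{NMm}}\Big)_+ .
\]
\item Use a policy $\hat p(t)\in\cP$ that minimizes $f(p,c^-(t),\hat\lambda)$ subject to $\max_{i,k}g^+_{i,k}(p)\le1$.
\end{enumerate}
\end{mdframed}
\caption{The placement algorithm.}\label{fig:algo}
\end{figure}

Step 2 puts a margin on the total load of a resource, whereas~\cite{huang} puts one on each class. The margin follows the standard deviation of the load, and this produces the optimal constant. Step 3 does not use the risk $\delta_\ell$, since an error on a cost cannot cause an overload.

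The functions $g^+_{i,k}$ are convex and positively homogeneous, so $p=0$ is always admissible in Step 4. They depend on the data only through the per-class sums of $A_{i,k}$ and $A_{i,k}^2$, and Step 4 is a second-order cone program of size polynomial in $N,M,K$. Its data change only when a block starts or a count reaches a power of two. It is therefore solved $O((NM+\ln(1/\delta))\ln T)$ times in total. Infrequent updates were suggested in~\cite{huang} on experimental grounds; here they are covered by the theorems.

\subsection{Anytime algorithm}
When the horizon is unknown, we run the same procedure with
\begin{equation}\label{eq:any}
\epsilon_\ell=\frac{M}{M+\ln(2\tau_\ell)},\qquad\delta_\ell=\frac1{2\tau_\ell}.
\end{equation}
In both versions, every slot $t$ of block $\ell$ satisfies
\begin{equation}\label{eq:tau}
\tau_\ell\ge t/2\qquad\text{and}\qquad\tau_\ell\ge(t-1)/(1+\epsilon_\ell).
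\end{equation}

\section{Algorithm Analysis}\label{sec:analysis}
\subsection{Theoretical Performance Guarantees}
\begin{theorem}[Minimax regret]\label{th:minimax}
For all $N,M,K,T\ge1$ and $\delta\in(0,1)$, the base algorithm is $\delta$-safe, and on every instance
\[
R^+(T)\lesssim\min\Bigg\{T,\ \sqrt{NMT}+\sqrt{\frac{T\,(M+\ln(NK/\delta))}{\beta}}\Bigg\}.
\]
Conversely, suppose that all capacities equal $\beta\le1/4$ and that $\delta\le1/8$. For every $\delta$-safe algorithm there is an instance on which
\[
R^+(T)\gtrsim\min\Bigg\{T,\ \sqrt{NMT}+\sqrt{\frac{T\,(M+\ln(K/\delta))}{\beta}}\Bigg\}.
\]
\end{theorem}
The bounds match whenever $\ln N\lesssim M+\ln(K/\delta)$, and in particular for $\delta\le1/N$. They also match for $\delta\le1/T$, because both are of order $T$ when $N>T$.

\begin{theorem}[Exact constant]\label{th:exact}
Fix the capacities and any instance. Let $T\to\infty$ with $\delta=\delta(T)\to0$ and $\ln(1/\delta)=o(T)$. The base algorithm satisfies
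\[
\lim_{T\to\infty}\frac{R^+(T)}{\sqrt{8T\ln(1/\delta)}}=\Gamma .
\]
For any sequence of $\delta(T)$-safe algorithms, the lower limit of this ratio is at least $\Gamma$.
\end{theorem}

\begin{theorem}[Unknown horizon]\label{th:anytime}
Under the anytime algorithm, $\hat p(t)$ is infeasible with probability at most $1/t$. On every instance,
\[
R(T)\lesssim\sqrt{NMT}+\sqrt{\frac{T\,(M+\ln(KT))}{\beta}}\quad\text{for all }T,
\qquad\text{and}\qquad
\lim_{T\to\infty}\frac{R(T)}{\sqrt{T\ln T}}=\sqrt8\,\Gamma .
\]
Conversely, if under some algorithm $\hat p(t)$ is infeasible with probability $O((\ln t)/t)$ uniformly over instances, then $\liminf_T R(T)/\sqrt{T\ln T}\ge\sqrt8\,\Gamma$ on every instance.
\end{theorem}

As an example, take one node, one class and one resource, with zero cost and a Bernoulli requirement whose mean is the capacity $\beta$. Then $\cP^\star=\{1\}$ and $\cD^\star=[0,1]$, so $\Gamma$ takes its largest possible value $\sqrt{1/\beta-1}$. In the convention of~\cite{huang} this instance has $N=M=2$, and the leading coefficient in~\eqref{eq:old} is $8(\sqrt2+1)<19.4$. For $\beta=1/50$, Theorem~\ref{th:anytime} forces a coefficient of at least $\sqrt{392}>19.7$. So~\eqref{eq:old} cannot hold for all capacities together with the stated feasibility guarantee. The dependence on $\beta$ is lost where the proof in~\cite{huang} applies Hoeffding's inequality to the normalized requirements, whose range is $1/\beta$ rather than $1$.

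\subsection{Proof of the upper bounds}
We bound in turn the cost of a margin, the error on the loads and the error on the costs, and then combine the three. The cost of a margin of $\omega$ standard deviations is
\[
\Phi(\omega)=\min\{f(p):\ p\in\cP,\ g(p)+\omega\sigma(p)\le\mathbf 1\}-f^\star ,
\]
where inequalities between vectors are coordinatewise.

\begin{lemma}\label{lem:phi}
We have $\Phi(\omega)\le\omega/\sqrt\beta$ for all $\omega\ge0$, and $\limsup_{\omega\downarrow0}\Phi(\omega)/\omega\le\Gamma$.
\end{lemma}
\begin{proof}
Let $p^\star$ attain the minimum in~\eqref{eq:gamma}. By~\eqref{eq:basic}, the policy $p^\star/(1+\omega/\sqrt\beta)$ is admissible for $\Phi(\omega)$ and costs at most $f^\star+\omega/\sqrt\beta$.

The function $F(u)=\min\{f(p):p\in\cP,\ g(p)\le\mathbf 1-u\}$ is the value of a linear program as a function of its right-hand side, so it is convex and piecewise affine. It is finite near $0$ because $g(0)=0$, and its subdifferential at $0$ is $\cD^\star$ by the definition of that set. Fix $\eta>0$ and put $u=\sigma(p^\star)+\eta\mathbf 1$. For some $s>0$,
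\[
F(su)=f^\star+s\max_{\mu\in\cD^\star}\langle\mu,u\rangle\le f^\star+s(\Gamma+\eta).
\]
Let $q$ attain $F(su)$, and for $\omega\le s$ let $p=(1-\omega/s)p^\star+(\omega/s)q$. Then $g(p)\le\mathbf 1-\omega u$ and $f(p)\le f^\star+\omega(\Gamma+\eta)$. As $\omega\to0$ we have $p\to p^\star$, so eventually $\sigma(p)\le u$ and $p$ is admissible for $\Phi(\omega)$.
\end{proof}

We use Bernstein's inequality in the following form~\cite[Theorem 2.10]{blm}. If $\bar X$ is the mean of $n$ independent copies of a variable $X$ with values in an interval of length $b$, then for $x>0$
\begin{equation}\label{eq:bern}
\Pp\Big(\bar X-\E X>\sd(X)\sqrt{2x/n}+bx/(3n)\Big)\le e^{-x}.
\end{equation}

\begin{lemma}\label{lem:load}
For each block $\ell$ there is a random variable $\bar\omega\ge\omega_\ell$, with $\Pp(\bar\omega>\omega_\ell)\le\delta_\ell$ and $\E\bar\omega^2\le2\omega_\ell^2$, such that for all $i,k$ and all $p\in\cP$,
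\begin{align}
\hat\sigma_{i,k}(p)&\le\sigma_{i,k}(p)+\tfrac12\bar\omega\,b_{i,k}(p),\label{eq:sig}\\
g_{i,k}(p)&\le\hat g_{i,k}(p)+\bar\omega\,\hat\sigma_{i,k}(p)+\tfrac43\bar\omega^2b_{i,k}(p).\label{eq:g}
\end{align}
In particular, when $\bar\omega=\omega_\ell$, all policies used in block $\ell$ are feasible.
\end{lemma}
\begin{proof}
Write $n=\tau_\ell$ and $\epsilon=\epsilon_\ell$, and let $\hat\E$ be the empirical mean over the first $n$ slots. Let $\mathcal H_{i,k}$ be the linear span of the functions $1$, $\mathbf 1\{J=j\}A_{i,k}$ and $\mathbf 1\{J=j\}A_{i,k}^2$ for $j\in[M]$. Put $\osc(h)=\sup h-\inf h$. For $x>0$,
\[
\|h\|=\sd(h)\sqrt{2x/n}+\osc(h)\,x/(3n)
\]
is a norm on $\mathcal H_{i,k}$ modulo constants, a space of dimension $2M$. By the usual comparison of volumes, its unit sphere has a net of radius $r=\epsilon/(1+\epsilon)$ with at most $(1+2/r)^{2M}\le(5/\epsilon)^{2M}$ points. By~\eqref{eq:bern}, outside an event of probability $(5/\epsilon)^{2M}e^{-x}$, the linear form $h\mapsto\hat\E h-\E h$ is at most $1$ on the net. Its dual norm $z$ then satisfies $z\le1+rz$, that is, $z\le1+\epsilon$.

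Take a union bound over $i,k$. With probability at least $1-\delta_\ell e^{L_\ell-x}$, the number $w=(1+\epsilon)\sqrt{2x/n}$ satisfies
\begin{equation}\label{eq:unif}
|\hat\E h-\E h|\le w\sd(h)+\tfrac16w^2\osc(h)\qquad\text{for all }i,k\text{ and }h\in\mathcal H_{i,k}.
\end{equation}
Let $\bar\omega$ be the least $w\ge\omega_\ell$ for which~\eqref{eq:unif} holds. Choosing $x=L_\ell+y$ gives $\Pp(\bar\omega^2>\omega_\ell^2(1+y/L_\ell))\le\delta_\ell e^{-y}$ for all $y\ge0$. Since $L_\ell\ge1$, both claims on the law of $\bar\omega$ follow.

Now fix $i,k,p$ and drop them from the notation. For $y\in[0,b]$, the function $h=(Y-y)^2$ belongs to $\mathcal H_{i,k}$ and takes values in $[0,b^2]$. Put $u=\sqrt{\E h}$ and $\hat u=(\hat\E h)^{1/2}$. Then $\sd(h)\le bu$, so~\eqref{eq:unif} gives $|\hat u^2-u^2|\le\bar\omega bu+\bar\omega^2b^2/6$. Completing squares,
\[
\hat u^2\le(u+\tfrac12\bar\omega b)^2,\qquad
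(u-\tfrac12\bar\omega b)^2\le\hat u^2+\tfrac5{12}\bar\omega^2b^2\le(\hat u+\tfrac23\bar\omega b)^2 .
\]
The minima of $u$ and $\hat u$ over $y\in[0,b]$ are $\sigma$ and $\hat\sigma$. This yields~\eqref{eq:sig} and $\sigma\le\hat\sigma+\frac76\bar\omega b$. Finally, \eqref{eq:unif} with $h=Y$ gives $g\le\hat g+\bar\omega\sigma+\frac16\bar\omega^2b$, and~\eqref{eq:g} follows.
\end{proof}

\begin{lemma}\label{lem:cost}
For all $i,j$ and $t\ge2$ we have $\E[(c^-_{i,j}(t)-c_{i,j})_+]\lesssim\sqrt{NM/t}$. Moreover,
\[
\sum_{t=2}^T\E\sum_{i,j}\lambda_j\hat p_{i,j}(t)\big(c_{i,j}-c^-_{i,j}(t)\big)\lesssim\sqrt{NMT}.
\]
\end{lemma}
\begin{proof}
Classes with $\lambda_j=0$ contribute nothing. Given the past and $J(t)$, the choice of node is independent of $C(t)$. The successive costs observed for a pair $(i,j)$ may therefore be taken from an infinite i.i.d.\ sequence with mean $c_{i,j}$. Integrating Hoeffding's bound gives, for $x\ge0$ and either sign,
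\begin{equation}\label{eq:hoef}
\E\big[(\pm(\hat c_{i,j,m}-c_{i,j})-x)_+\big]\le\int_x^\infty e^{-2mu^2}du\le e^{-2mx^2}/\sqrt m .
\end{equation}
Below, $m$ ranges over the powers of two and $x_m(H)=\sqrt{\ln_+(H/m)/(2m)}$. For $t$ in block $\ell$ and $H=\tau_\ell/(NM)$,
\[
\E[(c^-_{i,j}(t)-c_{i,j})_+]\le\sum_m\E[(\hat c_{i,j,m}-c_{i,j}-x_m(H))_+]
\le\sum_m\frac{\min(1,m/H)}{\sqrt m}\le\frac7{\sqrt H}.
\]
With~\eqref{eq:tau}, this proves the first claim.

The second claim is trivial if $T<NM$, so now let $H=T/(NM)\ge1$. Its left side is the expected sum of $c_{i,j}-c^-_{i,j}(t)$ over the placements actually made. Each pair is selected at most once with no sample, and at most $m$ times while Step 3 uses $m$ samples. In the latter case, since $\tau_\ell\le T$,
\[
c_{i,j}-c^-_{i,j}(t)\le H^{-1/2}+x_m(H)+\big(c_{i,j}-\hat c_{i,j,m}-H^{-1/2}\big)_+ .
\]
By~\eqref{eq:hoef}, the expected sum is at most
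\[
NM+\frac T{\sqrt H}+NM\sum_m\Big(\sqrt{m\ln_+(H/m)}+\sqrt m\,e^{-2m/H}\Big).
\]
The last sum is $\lesssim\sqrt H$, because its terms decay geometrically as $m/H$ tends to $0$ or to $\infty$. The total is $\lesssim\sqrt{NMT}$.
\end{proof}

For $t$ in block $\ell$, write $\omega_{(t)}=\omega_\ell$ and $\delta_{(t)}=\delta_\ell$, and define
\[
\psi(t)=\Phi(\omega_{(t)})+\min\big(1,4\omega_{(t)}^2/\beta\big)+3\,\omega_{(t)}\sqrt{\delta_{(t)}/\beta}.
\]
By Lemma~\ref{lem:phi},
\begin{equation}\label{eq:psi}
\psi(t)\le6\,\omega_{(t)}/\sqrt\beta\ \text{ always},\qquad
\psi(t)\le(\Gamma+o(1))\,\omega_{(t)}\ \text{ as }\omega_{(t)},\delta_{(t)}\to0\text{ on a fixed instance}.
\end{equation}

\begin{lemma}\label{lem:master}
Both versions of the algorithm satisfy
\[
R^+(T)-\sum_{t=2}^T\psi(t)\lesssim\sqrt{NMT}+\sqrt{T(1+\ln(NK))/\beta}.
\]
\end{lemma}
\begin{proof}
Fix $t$ in block $\ell$ and write $\omega=\omega_\ell$, $\hat p=\hat p(t)$, $c^-=c^-(t)$.

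We first build a policy that is admissible in Step 4. Let $q$ be a deterministic policy attaining $\Phi(\omega)$, let $G=\max(1,\max_{i,k}g^+_{i,k}(q))$, and put $\tilde p=q/G$. By homogeneity, $\tilde p$ is admissible. Let $V=\max_{i,k}(\hat g_{i,k}(q)-g_{i,k}(q))_+$. From~\eqref{eq:sig} and $g(q)+\omega\sigma(q)\le\mathbf 1$ we get
\[
G-1\le V+2\bar\omega^2/\beta .
\]
Since $q$ is feasible, $\sigma_{i,k}(q)^2\le1/\beta$. Apply~\eqref{eq:bern} with $x=\ln(NK)+y$, take a union bound and integrate over $y$. This gives $\E V\le\sqrt{2a}+a/3$ with $a=(1+\ln(NK))/(\tau_\ell\beta)$, and hence $\E\min(1,V)\le2\sqrt a$. By~\eqref{eq:basic} and Lemma~\ref{lem:load},
\begin{equation}\label{eq:s1}
\E f(\tilde p)-f^\star\le\Phi(\omega)+2\sqrt a+\min(1,4\omega^2/\beta).
\end{equation}

Next we compare $\hat p$ with $\tilde p$. Step 4 ensures $f(\hat p,c^-,\hat\lambda)\le f(\tilde p,c^-,\hat\lambda)$. Replacing $\hat\lambda$ by $\lambda$ changes each side by at most $\|\hat\lambda-\lambda\|_1$. As $\tilde p\le q$,
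\begin{equation}\label{eq:s2}
f(\hat p)-f(\tilde p)\le\sum_{i,j}\lambda_j\hat p_{i,j}(c_{i,j}-c^-_{i,j})
+\sum_{i,j}\lambda_jq_{i,j}(c^-_{i,j}-c_{i,j})_+
+2\|\hat\lambda-\lambda\|_1 .
\end{equation}
The weights $\lambda_jq_{i,j}$ are deterministic and sum to at most $1$. Also $\E\|\hat\lambda-\lambda\|_1\le\sum_j\sqrt{\lambda_j/\tau_\ell}\le\sqrt{M/\tau_\ell}$. By Lemma~\ref{lem:cost}, the expectations of~\eqref{eq:s2} sum over $t$ to $\lesssim\sqrt{NMT}$.

It remains to pass from $R$ to $R^+$. If $\bar\omega=\omega$, then $\hat p$ is feasible and $f(\hat p)\ge f^\star$. In all cases $\hat g_{i,k}(\hat p)\le1$, and so $\hat\sigma_{i,k}(\hat p)^2\le1/\beta$. With $U=\bar\omega/\sqrt\beta$, \eqref{eq:g} gives $g_{i,k}(\hat p)\le1+U+\frac43U^2\le e^{2U}$. Thus $e^{-2U}\hat p$ is feasible, and $f^\star-f(\hat p)\le1-e^{-2U}\le2U$ by~\eqref{eq:basic}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:s3}
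\E[(f^\star-f(\hat p))_+]\le2\,\E[U\mathbf 1\{\bar\omega>\omega\}]\le3\omega\sqrt{\delta_\ell/\beta}.
\end{equation}
Add~\eqref{eq:s1}, \eqref{eq:s2} and~\eqref{eq:s3}, and sum over $t$ using~\eqref{eq:tau}. The first slot contributes at most $1$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{th:minimax}]
The blocks in use have $\tau_\ell<T$, and over them $\sum_\ell\epsilon\tau_\ell\le\sum_\ell(\tau_{\ell+1}-\tau_\ell)\le2T$. So $\sum_\ell\delta_\ell\le\delta$, and the algorithm is $\delta$-safe by Lemma~\ref{lem:load}.

Put $\bar L=\ln(NK/\delta)+(2M+1)\ln(5/\epsilon)$. Since $\ln(1/\epsilon)\le\ln(1/\delta)/M$, we have $\bar L\le5(M+\ln(NK/\delta))$. For $t$ in block $\ell$, \eqref{eq:base} and~\eqref{eq:tau} give $L_\ell\le\bar L+\ln(T/t)$, whence
\begin{equation}\label{eq:om}
\omega_{(t)}\le(1+\epsilon)^{3/2}\sqrt{2\bar L/(t-1)}+4\sqrt{\ln(T/t)/t}.
\end{equation}
As $\int_0^T\sqrt{\ln(T/t)/t}\,dt=\sqrt{2\pi T}$, for every $S\le T$ we obtain
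\begin{equation}\label{eq:sumom}
\sum_{2\le t\le S}\omega_{(t)}\le(1+\epsilon)^{3/2}\sqrt{8S\bar L}+4\sqrt{2\pi T}.
\end{equation}
Combine this for $S=T$ with Lemma~\ref{lem:master}, the first bound in~\eqref{eq:psi}, and $R^+(T)\le T$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{th:exact}]
Let $x=\ln(1/\delta)$. Now $x\to\infty$, $\epsilon\to0$ and $\bar L\sim x$. Fix $\eta\in(0,1)$. By~\eqref{eq:om} and $x=o(T)$, both $\omega_{(t)}$ and $\delta_{(t)}$ tend to $0$ uniformly over $\eta T<t\le T$. Use the second bound in~\eqref{eq:psi} for these slots and the first for the others. With~\eqref{eq:sumom},
\[
\sum_{t=2}^T\psi(t)\le\big(\Gamma+6\sqrt{\eta/\beta}+o(1)\big)\sqrt{8Tx}.
\]
The remainder in Lemma~\ref{lem:master} is $O(\sqrt T)=o(\sqrt{Tx})$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Upper bounds in Theorem~\ref{th:anytime}]
By Lemma~\ref{lem:load} and~\eqref{eq:tau}, slot $t$ is infeasible with probability at most $1/(2\tau_\ell)\le1/t$. With~\eqref{eq:any} we have $L_\ell\le5(M+\ln(2NKt))$ and $\omega_{(t)}\le4\sqrt{L_\ell/t}$. Lemma~\ref{lem:master} and~\eqref{eq:psi} give the finite-time bound when $N\le T$, and that bound is trivial when $N>T$. On a fixed instance $\epsilon_\ell\to0$ and $\omega_{(t)}\sim\sqrt{2(\ln t)/t}$. Hence $\sum_{t\le T}\psi(t)\le(\Gamma+o(1))\sqrt{8T\ln T}$, and Lemma~\ref{lem:master} concludes.
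\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{th:exact} and~\ref{th:anytime}}
The next lemma says that every safe algorithm must leave essentially the margin that ours leaves.

\begin{lemma}\label{lem:slot}
Fix an instance $\nu$ and a number $\Gamma'<\Gamma$. There is $x_0$ such that the following holds for all $x\ge x_0$ and $t\ge x_0x$. If $\hat p(t)$ is infeasible with probability at most $e^{-x}$ on every instance, then under $\nu$
\[
\E[(f(\hat p(t))-f^\star)_+]\ge\Gamma'\sqrt{2x/t}.
\]
\end{lemma}
\begin{proof}
We may assume $\Gamma>0$. Fix $0<\eta<\min(1,\Gamma/3)$, put $\theta=(1-\eta)\sqrt{2x/t}$, and write $\hat p=\hat p(t)$. Terms $o(1)$ refer to $x\to\infty$ and $x/t\to0$, and are uniform over algorithms. Choose a finite set $\mathcal Q\subset\cP$ such that each $p\in\cP$ is within $\eta\beta$ of some $q\in\mathcal Q$ in the supremum norm. For such $p$ and $q$ we have $|Y_{i,k}(p)-Y_{i,k}(q)|\le\eta$.

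Take $q\in\mathcal Q$ and $i,k$ with $\sigma_{i,k}(q)>0$. The variable $Z=(Y_{i,k}(q)-g_{i,k}(q))/\sigma_{i,k}(q)$ is bounded, with mean $0$ and variance $1$ under $\nu$. Once $\theta\sup|Z|\le1/2$, the measure $d\nu'=(1+\theta Z)\,d\nu$ is an instance. Under $\nu'$, the mean load of a policy $p$ on $(i,k)$ is
\[
g'(p)=g_{i,k}(p)+\theta\,\E_\nu[Y_{i,k}(p)Z].
\]
By hypothesis, the event $\mathfrak E=\{g'(\hat p)>1\}$ has probability at most $e^{-x}$ under $\nu'$.

The policy $\hat p$ is a function of the first $t-1$ vectors $(J,A,C)$ and of independent randomness. The log-likelihood ratio of these vectors is $\Lambda=-\sum_{s<t}\ln(1+\theta Z(s))$. For $|u|\le1/2$ we have $-\ln(1+u)\le-u+u^2/2+|u|^3$ and $|\ln(1+u)|\le2|u|$. So under $\nu$,
\[
\E\Lambda\le(1+o(1))\,t\theta^2/2=(1+o(1))(1-\eta)^2x,\qquad\operatorname{Var}\Lambda\le4t\theta^2\le8x.
\]
A change of measure and Chebyshev's inequality give
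\[
\Pp_\nu(\mathfrak E)\le\Pp_\nu\big(\Lambda>(1-\eta)x\big)+e^{(1-\eta)x}\,\Pp_{\nu'}(\mathfrak E)=o(1).
\]

There are finitely many triples $(q,i,k)$. Hence, with probability $1-o(1)$ under $\nu$, the policy $\hat p$ is feasible and none of the events $\mathfrak E$ occurs. Suppose this is the case, and let $q\in\mathcal Q$ be close to $p=\hat p$. If $\sigma_{i,k}(q)>0$, then $\E_\nu[Y_{i,k}(p)Z]\ge\sigma_{i,k}(q)-\eta\ge\sigma_{i,k}(p)-2\eta$, so
\[
1-g_{i,k}(p)\ge\theta\,(\sigma_{i,k}(p)-2\eta).
\]
If $\sigma_{i,k}(q)=0$, then $\sigma_{i,k}(p)\le\eta$ and the same inequality follows from feasibility. The definition of $\cD^\star$ now gives
\[
f(p)-f^\star\ge\theta\,(\gamma(p)-2\eta),\qquad\text{where }\gamma(p)=\max_{\mu\in\cD^\star}\langle\mu,\sigma(p)\rangle .
\]
The function $\gamma$ is continuous and is at least $\Gamma$ on $\cP^\star$. By compactness there is $\zeta>0$ such that every feasible policy with $\gamma\le\Gamma-\eta$ costs at least $f^\star+\zeta$. Therefore $f(\hat p)-f^\star\ge\min(\zeta,\theta(\Gamma-3\eta))$ with probability $1-o(1)$. Since $\theta\to0$ and $\eta$ is arbitrarily small, the lemma follows.
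\end{proof}

For Theorem~\ref{th:exact}, apply Lemma~\ref{lem:slot} with $x=\ln(1/\delta)$ to all slots $x_0x\le t\le T$. As $x=o(T)$, the sum of $\sqrt{2x/t}$ over these slots is $(1-o(1))\sqrt{8Tx}$. Then let $\Gamma'\uparrow\Gamma$.

For Theorem~\ref{th:anytime}, apply the lemma to each large $t$ with $x=\ln t-\ln\ln t-O(1)$. This gives $R^+(T)\ge(\Gamma-o(1))\sqrt{8T\ln T}$, and $R(T)\ge R^+(T)-O(\ln^2T)$ by~\eqref{eq:RR}. These lower bounds apply to our own algorithms, so the limits in both theorems exist and have the stated values.\hfill$\square$

\subsection{Proof of the lower bound in Theorem~\ref{th:minimax}}
We show that some instance has $R^+(T)\gtrsim\min(T,\sqrt{DT})$ for each of
\[
D=NM\ \ (\text{if }N\ge2),\qquad D=M/\beta\ \ (\text{if }M\ge2),\qquad D=\ln(K/\delta)/\beta .
\]
This suffices, because the first value is at most the second when $N=1$, and the second is at most the third when $M=1$. We use the standard bounds $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. For the Bernoulli divergence we use
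\[
a\ln(1/a')-\ln2\le\kl(a,a')\le\frac{(a-a')^2}{a'(1-a')}.
\]
All Bernoulli variables below are independent given the class.

\paragraph*{Learning the costs}
Let requirements be zero and classes uniform, and put $\Delta=\frac18\min(1,\sqrt{NM/T})$. Draw $s_1,\dots,s_M$ independently and uniformly in $[N]$. The cost of class $j$ is Bernoulli with mean $\frac12-\Delta$ at node $s_j$ and $\frac12$ elsewhere. The regret of $p$ is at least $\frac\Delta M\sum_j(1-p_{s_j,j})$.

Fix $j$ and the other coordinates of $s$. Let $\Pp_i$ be the law of the observed history when $s_j=i$, and $\Pp_0$ its law when class $j$ has mean cost $\frac12$ at every node. As $\kl(\frac12,\frac12-\Delta)=-\frac12\ln(1-4\Delta^2)\le4\Delta^2$, the chain rule gives $\sum_i\mathrm{KL}(\Pp_0,\Pp_i)\le4\Delta^2T/M$. Hence, for every $t\le T$,
\[
\frac1N\sum_i\E_i\,\hat p_{i,j}(t)\le\frac1N+\sqrt{\frac{2\Delta^2T}{NM}}\le\frac34 .
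\]
The average of $R^+(T)$ over $s$ is therefore at least $\Delta T/4$.

\paragraph*{Learning which classes are light}
In this case and the next, node $1$ has cost $0$, the other nodes have cost $1$, and all unspecified requirements are zero. Let $M'=2\lfloor M/2\rfloor$, let $J$ be uniform on $[M']$, and put $\Delta=\frac1{24}\min(1,\sqrt{M'/(T\beta)})$. Draw independent uniform signs $s_1,\dots,s_{M'/2}$. The requirement $A_{1,1}$ is Bernoulli with mean $2\beta(1+s_m\Delta)$ in class $2m-1$ and $2\beta(1-s_m\Delta)$ in class $2m$. Each pair thus has one light class and one heavy class.

Let $u$ and $v$ be the averages of $p_{1,j}$ over the light and the heavy classes. Then $f(p)=1-(u+v)/2$, and feasibility reads $u+v\le1+\Delta(u-v)$. The choice $u=1$, $v=\Delta/(1+\Delta)$ is feasible. So every feasible $p$ satisfies
\begin{equation}\label{eq:pair}
f(p)-f^\star\ge\frac\Delta2\Big[\frac1{1+\Delta}-(u-v)\Big],
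\qquad u-v=\frac2{M'}\sum_ms_m(p_{1,2m}-p_{1,2m-1}).
\end{equation}
Each of the Bernoulli means $a$ satisfies $a(1-a)\ge\beta/2$. Flipping one sign therefore changes the law of the $T$ slots by a divergence of at most $64T\beta\Delta^2/M'$, and hence by a total variation of at most $1/4$. Since $|p_{1,2m}-p_{1,2m-1}|\le1$, averaging over the signs gives $\E(u-v)\le1/4$ for $p=\hat p(t)$.

The bracket in~\eqref{eq:pair} never exceeds $2$, and $\hat p(t)$ is infeasible with probability at most $1/8$. The average of $R^+(T)$ over the signs is thus at least $\frac{T\Delta}2(\frac{24}{25}-\frac14-\frac14)\ge T\Delta/5$.

\paragraph*{Certifying feasibility}
Let only class $1$ arrive. Put $x=\ln\max(K,1/\delta)\ge\frac12\ln(K/\delta)$ and $\Delta=\min(1,\sqrt{x/(8T\beta)})$. Under $\Pp_0$, the requirements $A_{1,1},\dots,A_{1,K}$ are Bernoulli with mean $\beta$, so $f^\star=0$. Under $\Pp_k$, the mean of $A_{1,k}$ is raised to $\beta(1+\Delta)$. Fix $t\le T$ and let $\mathfrak E=\{\hat p_{1,1}(t)>1/(1+\Delta)\}$. Safety gives $\Pp_k(\mathfrak E)\le\delta$ for all $k\in[K]$.

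If $K\le1/\delta$, then
\[
x\,\Pp_0(\mathfrak E)-\ln2\le\mathrm{KL}(\Pp_0,\Pp_1)\le2T\beta\Delta^2\le x/4 .
\]
As $x\ge\ln8$, we get $\Pp_0(\mathfrak E)\le7/12$. If $K>1/\delta$, let $\bar\Pp=\frac1K\sum_k\Pp_k$. The $K$ likelihood ratios are independent under $\Pp_0$, so
\[
\chi^2(\bar\Pp,\Pp_0)=\frac1K\Big[\Big(1+\frac{\beta\Delta^2}{1-\beta}\Big)^T-1\Big]\le\frac{e^{x/6}}K\le1 ,
\]
and $\Pp_0(\mathfrak E)\le\delta+\frac12\le\frac58$. Outside $\mathfrak E$, the regret of slot $t$ is at least $\Delta/2$. In both cases $R^+(T)\ge3T\Delta/16$ under $\Pp_0$, which completes the proof.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}
The regret of function placement has three sources: learning the costs, learning which classes are light, and certifying feasibility. Their worst-case prices are $\sqrt{NMT}$, $\sqrt{MT/\beta}$ and $\sqrt{T\ln(K/\delta)/\beta}$. Only the last grows with the required confidence, and its leading term on a given instance is $\Gamma\sqrt{8T\ln(1/\delta)}$. Two questions remain open. When $\ln N$ is much larger than $M+\ln(K/\delta)$, the bounds of Theorem~\ref{th:minimax} can differ by a factor of order at most $\sqrt{\ln N}$. Our analysis also does not cover the variant in which requirements are observed only at the selected node.

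\end{document}
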